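\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\BlkDiag}{BlkDiag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Full convergence of the majorized PAM method with subspace correction without spectral gap or thresholding conditions}
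\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The majorized proximal alternating minimization (PAM) method with subspace correction solves column-regularized low-rank factorization models, rebalancing the factors by an SVD after every block update. Tao, Qian and Pan proved that its iterates converge under the Kurdyka--{\L}ojasiewicz (KL) property, with two provisos. The proximal mapping of the penalty must jump away from zero, and the iterates must obey an extra inequality, which they verify for the column $\ell_{2,0}$-norm and otherwise only when a cluster point has distinct nonzero singular values. We remove both provisos, allow the proximal term to vanish, and obtain rates from the KL exponent. The result extends to SCAD and MCP, for which rebalancing can increase the objective, once the proximal parameter exceeds an explicit threshold. This threshold is sharp. We also characterize the definable penalties for which the column spaces of the factors always converge to the column and row spaces of the limit. The main tool is a Lipschitz estimate for the correction step whose constant is independent of the singular values.
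\end{abstract}

\noindent\textbf{Keywords:} low-rank factorization, alternating minimization, subspace correction, KL property, convergence rate

\noindent\textbf{MSC Classification:} 90C26, 49J52, 65K05, 15A18

\section{Introduction}

Fix integers $1\le r\le n\le m$ and put $\mathbb{X}_r:=\R^{n\times r}\times\R^{m\times r}$. This paper concerns the composite factorization model
\begin{equation}\label{prob}
\min_{(U,V)\in\mathbb{X}_r}\Phi(U,V):=f(UV^\top)+\lambda\sum_{i=1}^r\big[\theta(\|U_i\|)+\theta(\|V_i\|)\big]+\frac{\mu}{2}\big[\|U\|_F^2+\|V\|_F^2\big].
\end{equation}
Here $\lambda,\mu>0$, and $U_i,V_i$ are the $i$th columns of $U,V$. The loss $f:\R^{n\times m}\to\R$ is bounded below and has an $L_f$-Lipschitz gradient. Unless stated otherwise, the penalty $\theta:\R_+\to\R_+$ satisfies the following conditions.
\begin{description}
\item[(A.1)] $\theta(0)=0$, and $s\mapsto\theta(\sqrt s)$ is concave on $\R_+$.
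\item[(A.2)] For some $\rho\ge0$, $\ 2\theta(\sqrt{st})\le\theta(s)+\theta(t)+\frac{\rho}{2}(s-t)^2$ for all $s,t\ge0$.
\end{description}
Every concave nondecreasing $\theta$ with $\theta(0)=0$ satisfies (A.1). Condition (A.2) holds with $\rho=0$ if $x\mapsto\theta(e^x)$ is convex. Since $\sqrt{st}\le(s+t)/2$, it also holds if $\theta$ is nondecreasing and $\theta(t)+\rho t^2$ is convex. Table~\ref{tab} lists examples, all of which are covered by our results.

\begin{table}[h]
\centering\small
\caption{Penalties satisfying (A.1)--(A.2)}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|p{5.4cm}|}
\hline
$\theta(t)$ & $\rho$ & Convergence proved in \cite{TQP24}\\
\hline
${\rm sign}(t)$ & $0$ & whole sequence\\
$t^p$, $0<p<1$ & $0$ & whole sequence if a cluster point has distinct nonzero singular values ($p=\frac12,\frac23$)\\
$t^p$, $1\le p\le2$ & $0$ & subsequences ($p=1,2$)\\
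$\log(1+t/a)$, $a>0$ & $0$ & not discussed\\
MCP \cite{Zhang10}: $\theta'(t)=(1-t/a)_+$, $a>0$ & $\frac1{2a}$ & none\\
SCAD \cite{FanLi01}: $\theta'(t)=\min\{1,\frac{(a-t)_+}{a-1}\}$, $a>1$ & $\frac1{2(a-1)}$ & none\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}

Replacing a factor pair by the balanced pair read off from an SVD of its product is a device from the softImpute-ALS method of Hastie et al.\ \cite{Hastie15}. They proved monotonicity of the objective values and, for the variant without this correction, stationarity of cluster points. Tao, Qian and Pan used the device for the column $\ell_{2,0}$-norm in \cite{TQP22} and for model \eqref{prob} in \cite{TQP24}. The resulting method is Algorithm~1 below. It needs only the constant $L_f$, and its subproblems reduce to scalar proximal problems.

The main theorem of \cite[Section 4.2]{TQP24} is the strongest convergence result for this method that we know of. It states that the products of the factors converge, and that the column spaces of the factors converge to the column and row spaces of the limit. It assumes that $\Phi$ is a KL function, that $\theta$ is differentiable on $\R_{++}$, that the proximal parameters are bounded away from zero, and that the following hold.
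\begin{description}
\item[(H.1)] Among the factorizations of a matrix with a given number of columns, the balanced SVD pair minimizes $\sum_i[\theta(\|U_i\|)+\theta(\|V_i\|)]$ (\cite[Assumption 1]{TQP24}).
\item[(H.2)] The nonzero values of the proximal mapping of $\theta$ are bounded away from zero (\cite[Assumption 2]{TQP24}).
\item[(H.3)] Along the iterates, the gradients of the regularizer before and after correction satisfy a Lipschitz-type inequality involving alignment matrices supplied by a $\sin\Theta$ theorem.
\end{description}
Hypothesis (H.1) excludes SCAD and MCP. Hypothesis (H.2) excludes $\theta(t)=t$ and $\theta(t)=t^2$. Hypothesis (H.3) is verified in \cite{TQP24} for $\theta={\rm sign}$, and for other penalties only if some cluster point has distinct nonzero singular values.

Methods that do not rotate the factors are better understood. They fit the KL framework of \cite{AB09,ABRS10,BST14}, and recent results for column-regularized models include \cite{LBT23} and the inexact proximal alternating linearized method of Chen, Sun and Zhang \cite{CSZ26} for $\theta(t)=t^p$. These analyses bound a subgradient by the distance between successive factors. In Algorithm~1 the decrease of the objective does not control that distance, because singular vectors are discontinuous at repeated singular values. The usual perturbation bound for balanced factors \cite{Tu16} allows a rotation, but it degenerates as the smallest nonzero singular value tends to zero, and $\Phi$ is in general not rotation invariant.

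\subsection{Main contribution}

Let $\underline\gamma\ge0$ be a lower bound for the proximal parameters. We prove the following.
\begin{itemize}
\item[(1)] If $\mu+\underline\gamma>\lambda\rho$, the KL property alone implies that the products of the factors form a sequence of finite length, and that every balanced SVD pair of its limit is stationary. A KL exponent gives a linear or sublinear rate (Theorem~\ref{thm-main}). Singular values may coincide or tend to zero.

For factorizations with at least two columns, (H.1) is equivalent to (A.1)--(A.2) with $\rho=0$ (Proposition~\ref{prop-equiv}). Thus, in the setting of \cite{TQP24}, convergence of the iterates requires neither (H.2), nor (H.3), nor a proximal term.

\item[(2)] For SCAD and MCP the threshold $\lambda\rho$ is sharp. Below it, the method can cycle between two nonstationary points on a strongly convex quadratic loss (Proposition~\ref{prop-cycle}).

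\item[(3)] The factors converge up to rotation, and their leading columns span subspaces converging to the column and row spaces of the limit. If $\liminf_{t\downarrow0}\theta(t)/t>0$, the other columns vanish after finitely many steps, so the full column spaces converge as well (Theorem~\ref{thm-subspace}). For every other penalty, the full column spaces can have the wrong limit (Proposition~\ref{prop-norank}).
\end{itemize}

Two estimates drive the proof. The first shows that a correction step moves the signed square root of the product by at most $8\sqrt r$ times the length of the block update (Proposition~\ref{prop-root}). A subgradient of $\Phi$ can be expressed through this square root, so singular vectors never have to be aligned. The second handles penalties whose derivative is not Lipschitz at zero. For them, the small singular values can be discarded at a cost that is quadratic in the step length (Lemma~\ref{lem-split}).

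\subsection{Notation}

We write $[r]=\{1,\dots,r\}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The set $\mathbb{O}^{n\times r}$ consists of the $n\times r$ matrices with orthonormal columns, and $\mathbb{O}^r=\mathbb{O}^{r\times r}$. The submatrix of $Z$ with columns indexed by $J$ is $Z_J$, and $\col(Z)$, $\row(Z)$ are the column and row spaces of $Z$. Let $\cM_r:=\{X\in\R^{n\times m}\mid\rank(X)\le r\}$. Singular values $\sigma_i(X)$ are in nonincreasing order, and $T_\kappa(X):=\sum_{i>\kappa}\sigma_i(X)$. A function $\chi:\R\to\R$ acts on a symmetric matrix $S$ through its eigenvalues; this defines $\chi(S)$ and, in particular, $|S|$.

\section{Preliminaries}

Put
\[
h(t):=\lambda\theta(t)+\tfrac{\mu}{2}t^2,\qquad g(s):=h(\sqrt s),
\]
and for $\alpha\ge0$ let $I_\alpha:=\{0\}\cup[\alpha,\infty)$ and $\omega(\alpha):=\sup_{t>\alpha}2h(t)/t^2$. Conditions (A.1)--(A.2) already imply the smoothness that we need.

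\begin{lemma}\label{lem-h}
\begin{itemize}
\item[(i)] The function $g$ is concave, nondecreasing and subadditive. The function $h$ is lower semicontinuous (lsc) on $\R_+$ and differentiable on $\R_{++}$. For $t>0$, the ratio $h(t)/t^2$ is nonincreasing and $\mu t\le h'(t)\le2h(t)/t$. In particular, $\omega(\alpha)<\infty$ for $\alpha>0$.
\item[(ii)] Extend $h'$ to an odd function on $\R$ with $h'(0):=0$. For vectors, set $\zeta(x):=h'(\|x\|)x/\|x\|$ and $\zeta(0):=0$. If $\omega(\alpha)<\infty$, then $h$ is continuous relative to $I_\alpha$, and $\ell:=\omega(\alpha)+2\lambda\rho$ is a Lipschitz constant of $h'$ on $\{t\mid |t|\in I_\alpha\}$ and of $\zeta$ on $\{x\mid\|x\|\in I_\alpha\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Both $\theta(\sqrt{\cdot})$ and $g$ are concave and nonnegative on $\R_+$ and vanish at $0$. Such functions are nondecreasing, subadditive, lsc and continuous on $\R_{++}$, and their quotient by $s$ is nonincreasing. By (A.2), the continuous function $x\mapsto h(e^x)+\frac{\lambda\rho}{2}e^{2x}$ is midpoint convex, hence convex. This gives $h'_-\le h'_+$ for the one-sided derivatives on $\R_{++}$, while concavity of $g$ gives $h'_-\ge h'_+$. So $h$ is differentiable there. The bounds on $h'$ follow from $\theta'\ge0$ and $g'(s)\le g(s)/s$.

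(ii) Continuity at $0$ is an issue only if $\alpha=0$, and then $h(t)\le\omega(0)t^2/2$. By the concavity and convexity just noted, $h'(t)/t$ is nonincreasing and $th'(t)+\lambda\rho t^2$ is nondecreasing. Hence, for $0<s<t$,
\[
-\Big(\frac{h'(s)}{s}+2\lambda\rho\Big)(t-s)\le h'(t)-h'(s)\le\frac{h'(s)}{s}(t-s).
\]
Since $0\le h'(t)\le\omega(\alpha)t$ on $I_\alpha$, we get $|h'(s)\pm h'(t)|\le\ell|s\pm t|$ for $s,t\in I_\alpha$. This is the claim for $h'$. The claim for $\zeta$ follows from the identity
\[
\|su-tv\|^2=\tfrac12(1+\langle u,v\rangle)(s-t)^2+\tfrac12(1-\langle u,v\rangle)(s+t)^2
\]
for unit vectors $u,v$, applied to $(s,t)$ and to $(h'(s),h'(t))$.
\end{proof}

\subsection{Stationary points and the signed square root}

A pair $(U,V)$ is a \emph{stationary point} of \eqref{prob} if $0\in\partial\Phi(U,V)$, where $\partial$ is the limiting subdifferential \cite{RW98}. For $X\in\cM_r$, let $D=\Diag(d_1,\dots,d_r)$ with $d_i=\sigma_i(X)^{1/2}$. The set of \emph{balanced SVD pairs} of $X$ is
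\[
\cF(X):=\big\{(PD,QD)\mid P\in\mathbb{O}^{n\times r},\ Q\in\mathbb{O}^{m\times r},\ X=PD^2Q^\top\big\}.
\]
Equivalently, $(U,V)\in\cF(X)$ if and only if $UV^\top=X$ and $U^\top U=V^\top V=D^2$. So $\cF$ is locally bounded and has a closed graph. On $\cF(X)$, the function $\Phi$ takes the constant value
\[
\Psi(X):=f(X)+2\sum_{i=1}^r g(\sigma_i(X)).
\]

Define the symmetric dilation and the \emph{signed square root} by
\[
\cH(X):=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad \cS(X):={\rm sign}(\cH(X))\,|\cH(X)|^{1/2}.
\]
The map $\cS$ is continuous, involves no choice of SVD, and satisfies $\cS(X)|\cS(X)|=\cH(X)$. The vectors $(P_i;\pm Q_i)/\sqrt2$ are eigenvectors of $\cS(X)$ with eigenvalues $\pm d_i$, and all other eigenvalues are zero. Therefore, if $\chi(0)=0$,
\begin{equation}\label{oddeven}
\chi(\cS(X))=\begin{cases}\cH(P\chi(D)Q^\top)&\text{if $\chi$ is odd},\\ \BlkDiag\big(P\chi(D)P^\top,\,Q\chi(D)Q^\top\big)&\text{if $\chi$ is even}.\end{cases}
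\end{equation}

Let $S,S'$ be symmetric matrices with orthonormal eigenbases $\{v_i\},\{v'_l\}$ and eigenvalues $\{s_i\},\{s'_l\}$. For every $\chi$,
\begin{equation}\label{entries}
v_i^\top\big[\chi(S')-\chi(S)\big]v'_l=\big[\chi(s'_l)-\chi(s_i)\big]\,v_i^\top v'_l .
\end{equation}
Squaring and summing gives a classical estimate (see \cite{Kittaneh85}, and \cite{ACP16} for singular values): if $\chi$ is $c$-Lipschitz on a set containing both spectra, then
\begin{equation}\label{lipcalc}
\|\chi(S')-\chi(S)\|_F\le c\,\|S'-S\|_F .
\end{equation}

We measure stationarity by
\[
\cG(X):=\cH(\nabla f(X))\,|\cS(X)|+h'(\cS(X))=\begin{pmatrix}0&\cG_1(X)\\ \cG_2(X)&0\end{pmatrix}.
\]
By \eqref{oddeven}, for every $(U,V)=(PD,QD)\in\cF(X)$,
\begin{equation}\label{G12}
\cG_1(X)=\big[\nabla f(X)V+\zeta(U)\big]Q^\top,\qquad \cG_2(X)=\big[\nabla f(X)^\top U+\zeta(V)\big]P^\top,
\end{equation}
where $\zeta$ acts column by column.

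\begin{lemma}\label{lem-G}
\begin{itemize}
\item[(i)] If $X\in\cM_r$ and $(U,V)\in\cF(X)$, then $\dist(0,\partial\Phi(U,V))\le\|\cG(X)\|_F$.
\item[(ii)] Let $\omega(\alpha)<\infty$ and $\beta>0$. On the compact set
\[
\cD_{\alpha,\beta}:=\big\{X\in\cM_r\mid \sigma_i(X)^{1/2}\in I_\alpha\cap[0,\beta]\ \text{for all } i\big\},
\]
the restrictions of $\Psi$ and $\cG$ are continuous, and $\|\cG(X)-\cG(X')\|_F\le L_{\cG}\|\cS(X)-\cS(X')\|_F$ for some constant $L_{\cG}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The vector $\zeta(x)$ is a regular subgradient of $h(\|\cdot\|)$ at $x$. Indeed, it is the gradient if $x\ne0$, and $x=0$ is a global minimizer. Hence the two brackets in \eqref{G12} form an element of $\partial\Phi(U,V)$. Its norm is $\|\cG(X)\|_F$.

(ii) Continuity of $\Psi$ follows from Lemma~\ref{lem-h}(ii). Write $S=\cS(X)$ and $S'=\cS(X')$. Applying \eqref{lipcalc} to $\chi(s)=s|s|$ gives $\sqrt2\|X-X'\|_F\le2\beta\|S-S'\|_F$. Applying it to $|\cdot|$ and to $h'$ then gives
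\[
\|\cG(X)-\cG(X')\|_F\le\big(2L_f\beta^2+\|\nabla f(X')\|+\ell\big)\|S-S'\|_F .
\]
Since $\nabla f$ is bounded on $\cD_{\alpha,\beta}$ and $\cS$ is continuous, the claims for $\cG$ follow.
\end{proof}

\subsection{Relation between column and spectral regularizers}

Inequality \eqref{rotfeld} below is a case of Rotfel'd's inequality \cite{Thompson76}. Inequalities of this kind underlie the variational forms of singular value penalties in \cite{GVRH20,VOH18}. We include a short proof because we also need \eqref{tail}.

\begin{lemma}\label{lem-tail}
Let $(U,V)\in\mathbb{X}_r$, $X=UV^\top$ and $y_i=\|U_i\|\|V_i\|$. Then
\begin{equation}\label{tail}
T_\kappa(X)\le\sum_{i>\kappa}y_i\qquad(0\le\kappa\le r).
\end{equation}
Moreover, for every concave nondecreasing $\chi:\R_+\to\R_+$ with $\chi(0)=0$,
\begin{equation}\label{rotfeld}
\sum_{i=1}^r\chi(\sigma_i(X))\le\sum_{i=1}^r\chi(y_i).
\end{equation}
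\end{lemma}

\begin{proof}
By the Eckart--Young--Mirsky theorem, $T_\kappa(X)\le\|X-\sum_{i\le\kappa}U_iV_i^\top\|_*$, which gives \eqref{tail}. Now order the columns so that $y_1\ge\dots\ge y_N>0$ and $y_i=0$ for $i>N$. Then $\sigma_i(X)=0$ for $i>N$. The right derivatives $w_i:=\chi'_+(y_i)$ satisfy $0=:w_0\le w_1\le\dots\le w_N$. By concavity and \eqref{tail},
\[
\sum_{i=1}^N\big[\chi(\sigma_i(X))-\chi(y_i)\big]\le\sum_{i=1}^Nw_i(\sigma_i(X)-y_i)=\sum_{i=1}^N(w_i-w_{i-1})\sum_{l=i}^N(\sigma_l(X)-y_l)\le0.\qedhere
\]
\end{proof}

The next result identifies the class of penalties admitted by (H.1).

\begin{proposition}\label{prop-equiv}
Let $r\ge2$, and let $\theta:\R_+\to\R_+$ be any function that is continuous on $\R_{++}$ with $\theta(0)=0$. Then (H.1), that is,
\begin{equation}\label{H1}
2\sum_{i=1}^r\theta\big(\sigma_i(UV^\top)^{1/2}\big)\le\sum_{i=1}^r\big[\theta(\|U_i\|)+\theta(\|V_i\|)\big]\quad\text{for all }(U,V)\in\mathbb{X}_r,
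\end{equation}
holds if and only if (A.1)--(A.2) hold with $\rho=0$.
\end{proposition}

\begin{proof}
For sufficiency, use \eqref{rotfeld} with $\chi=\theta(\sqrt\cdot)$ and then (A.2). Conversely, assume \eqref{H1}. Taking $U_{11}=s$, $V_{11}=t$ and all other entries zero gives (A.2) with $\rho=0$. Next, let both $U$ and $V$ have the leading block
\[
\frac1{\sqrt2}\begin{pmatrix}\sqrt s&\sqrt s\\ \sqrt t&-\sqrt t\end{pmatrix}
\]
and zeros elsewhere. Then \eqref{H1} reads $\theta(\sqrt s)+\theta(\sqrt t)\le2\theta(\sqrt{(s+t)/2})$. By continuity, $\theta(\sqrt\cdot)$ is concave on $\R_{++}$. Its value at $0$ does not exceed its right limit, so it is concave on $\R_+$.
\end{proof}

For SCAD and MCP, $x\mapsto\theta(e^x)$ is bounded and nonconstant, hence not convex. So they violate (H.1).

\subsection{Kurdyka--{\L}ojasiewicz property}\label{sec-KL}

\begin{definition}[\cite{ABRS10}]
The function $\Phi$ has the \emph{KL property} at $W^*\in\mathbb{X}_r$ if there are $\eta>0$, a neighborhood $\mathcal N$ of $W^*$, and a continuous concave $\varphi:[0,\eta)\to\R_+$ with $\varphi(0)=0$ that is $C^1$ on $(0,\eta)$ with $\varphi'>0$, such that
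\begin{equation}\label{KL}
\varphi'\big(\Phi(W)-\Phi(W^*)\big)\dist(0,\partial\Phi(W))\ge1
\end{equation}
whenever $W\in\mathcal N$ and $0<\Phi(W)-\Phi(W^*)<\eta$. It has \emph{KL exponent} $q$ at $W^*$ if one can take $\varphi(s)=cs^{1-q}$.
\end{definition}

We use two known facts. First, suppose that $\Phi$ is constant on a compact set and has the KL property at each of its points. Then \eqref{KL} holds with a single pair $(\eta,\varphi)$ on a neighborhood of the set \cite[Lemma 6]{BST14}. If the exponent is $q$ at each point, a finite covering shows that $\varphi(s)=cs^{1-q}$ can be kept. Second, a proper lsc function definable in an o-minimal structure has the KL property on the domain of its subdifferential \cite{BDLS07,ABRS10}.

\section{The majorized PAM with subspace correction}

For $X\in\R^{n\times m}$, let $\wh\Phi(U,V;X)$ be the majorant of $\Phi(U,V)$ obtained by replacing $f(UV^\top)$ with
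\[
f(X)+\langle\nabla f(X),UV^\top-X\rangle+\tfrac{L_f}{2}\|UV^\top-X\|_F^2 .
\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} (majorized PAM with subspace correction \cite{TQP22,TQP24})
\smallskip\hrule\smallskip
\noindent Take $\ol X^0\in\cM_r$, $(\ol U^0,\ol V^0)\in\cF(\ol X^0)$, and parameters $\gamma_{1,k},\gamma_{2,k}\in[\underline\gamma,\ol\gamma]\subset[0,\infty)$. For $k=0,1,2,\dots$:
\begin{enumerate}
\item Find $U^{k+1}\in\argmin_U\big\{\wh\Phi(U,\ol V^k;\ol X^k)+\frac{\gamma_{1,k}}2\|U-\ol U^k\|_F^2\big\}$.
\item Set $\wh X^{k+1}=U^{k+1}(\ol V^k)^\top$ and pick $(\wh U^{k+1},\wh V^{k+1})\in\cF(\wh X^{k+1})$.
\item Find $V^{k+1}\in\argmin_V\big\{\wh\Phi(\wh U^{k+1},V;\wh X^{k+1})+\frac{\gamma_{2,k}}2\|V-\wh V^{k+1}\|_F^2\big\}$.
\item Set $\ol X^{k+1}=\wh U^{k+1}(V^{k+1})^\top$ and pick $(\ol U^{k+1},\ol V^{k+1})\in\cF(\ol X^{k+1})$.
\end{enumerate}
\hrule\medskip

\begin{remark}\label{rem-half}
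(a) In \cite{TQP24}, the pairs in steps 2 and 4 are computed from thin SVDs of an $n\times r$ and an $m\times r$ matrix, and the proximal parameters decrease geometrically to a positive floor. That scheme is an instance of Algorithm~1. Our results hold for every choice of minimizers and of SVDs.

(b) We call steps 1--2, and likewise steps 3--4, a \emph{half-step}. Transposition exchanges the two, so we state and prove the estimates for the first only. It starts from $(U,V)=(PD,QD)\in\cF(X)$ with a parameter $\gamma\ge0$, and it produces $U^+=U+E$ and $X^+=U^+V^\top$. Put $t_i:=\|U_i^+\|$. Since $V^\top V=D^2$, the subproblem separates, and $U_i^+$ minimizes the coercive lsc function
\[
\cQ_i(x):=\tfrac{a_i}{2}\|x\|^2-\langle b_i,x\rangle+h(\|x\|),\qquad a_i:=L_fd_i^2+\gamma,\quad b_i:=a_iU_i-\nabla f(X)V_i .
\]
If $t_i>0$, or if $\omega(0)<\infty$, then $\cQ_i$ is differentiable at $U_i^+$, and so
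\begin{equation}\label{foc}
b_i=a_iU_i^++\zeta(U_i^+),\qquad\text{equivalently}\qquad \nabla f(X)V_i+a_iE_i+\zeta(U_i^+)=0 .
\end{equation}
\end{remark}

The subproblem may be nonconvex, and for $\gamma=0$ a long step need not decrease its objective at all. The next proof shows that the subproblem pays for the change in the direction of each column, while the correction pays for the change in its length.

\begin{proposition}\label{prop-descent}
Every half-step satisfies $\ \Psi(X^+)\le\Psi(X)-\frac12(\mu+\gamma-\lambda\rho)\|E\|_F^2$.
\end{proposition}

\begin{proof}
By the descent lemma for $f$, and by \eqref{rotfeld} for $(U^+,V)$ with $\chi=g$,
\begin{align*}
\Psi(X^+)-\Psi(X)&\le\sum_{i=1}^r\Big[\langle\nabla f(X)V_i,E_i\rangle+\tfrac{L_f}{2}d_i^2\|E_i\|^2+2h(\sqrt{t_id_i})-2h(d_i)\Big]\\
&=\sum_{i=1}^r\Big[\cQ_i(U_i^+)-\cQ_i(U_i)-\tfrac\gamma2\|E_i\|^2+2h(\sqrt{t_id_i})-h(t_i)-h(d_i)\Big].
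\end{align*}
Let $w_i:=t_id_i-\langle U_i^+,U_i\rangle\ge0$, so that $\|E_i\|^2=(t_i-d_i)^2+2w_i$. We claim that
\[
\cQ_i(U_i)-\cQ_i(U_i^+)\ge\mu w_i .
\]
If $t_i=0$, then $w_i=0$ and the claim is the optimality of $U_i^+$. If $t_i>0$, compare $U_i^+$ with the vector $x=d_iU_i^+/t_i$, which has the same norm as $U_i$. By \eqref{foc} and Lemma~\ref{lem-h}(i),
\[
\cQ_i(U_i)-\cQ_i(U_i^+)\ge\cQ_i(U_i)-\cQ_i(x)=\langle b_i,x-U_i\rangle=\Big(a_i+\frac{h'(t_i)}{t_i}\Big)w_i\ge\mu w_i .
\]
Next, (A.2) gives $2h(\sqrt{t_id_i})-h(t_i)-h(d_i)\le\frac12(\lambda\rho-\mu)(t_i-d_i)^2$. So the $i$th summand above is at most $-\frac12(\mu+\gamma)\|E_i\|^2+\frac12\lambda\rho(t_i-d_i)^2$. It remains to use $(t_i-d_i)^2\le\|E_i\|^2$.
\end{proof}

The map $\cS$ is only H\"older continuous of order $1/2$ near matrices of rank less than $r$. Along the perturbations produced by a half-step, however, it is Lipschitz.

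\begin{proposition}\label{prop-root}
Let $X\in\cM_r$, $(U,V)\in\cF(X)$, $E\in\R^{n\times r}$ and $X^+=(U+E)V^\top$. Then
\[
\|\cS(X^+)-\cS(X)\|_F\le8\sqrt r\,\|E\|_F .
\]
\end{proposition}

\begin{proof}
Write $(U,V)=(PD,QD)$, $S=\cS(X)$, $S'=\cS(X^+)$ and $\Delta=S'-S$. Define
\[
A:=\begin{pmatrix}0&EQ^\top\\0&0\end{pmatrix},\qquad B:=A\big(|S|-|S'|\big).
\]
Then $\|A\|_F=\|E\|_F$, and \eqref{lipcalc} gives $\|B\|_F\le\|E\|_F\|\Delta\|_F$. Since $X^+-X=EQ^\top(QDQ^\top)$, formula \eqref{oddeven} yields
\begin{equation}\label{sylv}
S'|S'|-S|S|=A|S|+|S|A^\top=A|S'|+|S|A^\top+B .
\end{equation}

Take eigenbases and eigenvalues as in \eqref{entries}. For a matrix $M$, write $M_{il}:=v_i^\top Mv'_l$. Put $c_{il}:=v_i^\top v'_l$ and $m_{il}:=|s_i|+|s'_l|$. By \eqref{entries}, $\Delta_{il}=(s'_l-s_i)c_{il}$, so
\begin{equation}\label{trivial}
|\Delta_{il}|\le m_{il}|c_{il}| .
\end{equation}
All real $s,s'$ satisfy $(|s|+|s'|)\,|s'-s|\le2\big|s'|s'|-s|s|\big|$, as one checks separately for equal and opposite signs. Combining this with \eqref{entries} and \eqref{sylv}, we obtain
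\[
m_{il}|\Delta_{il}|\le2m_{il}\big(|A_{il}|+|(A^\top)_{il}|\big)+2|B_{il}| .
\]
If $m_{il}>0$, multiply by $|\Delta_{il}|/m_{il}$ and use \eqref{trivial} on the last term:
\[
\Delta_{il}^2\le2|\Delta_{il}|\big(|A_{il}|+|(A^\top)_{il}|\big)+2|c_{il}||B_{il}| .
\]
If $m_{il}=0$, then $\Delta_{il}=0$. The matrix $(c_{il})$ is orthogonal, so
\[
\sum_{m_{il}>0}c_{il}^2\le\rank(S)+\rank(S')\le4r .
\]
Summing over the pairs with $m_{il}>0$ and using the Cauchy--Schwarz inequality gives
\[
\|\Delta\|_F^2\le4\|\Delta\|_F\|E\|_F+4\sqrt r\,\|B\|_F\le4(1+\sqrt r)\|E\|_F\|\Delta\|_F.\qedhere
\]
\end{proof}

\section{Convergence analysis of Algorithm 1}

Throughout this section we impose one further condition, which holds automatically when $\rho=0$.
\begin{description}
\item[(A.3)] $c_0:=\frac12(\mu+\underline\gamma-\lambda\rho)>0$.
\end{description}
We number the half-steps by $j=0,1,2,\dots$ and set
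\[
X^{2k}:=\ol X^k,\quad X^{2k+1}:=\wh X^{k+1},\quad \delta_{2k}:=\|U^{k+1}-\ol U^k\|_F,\quad \delta_{2k+1}:=\|V^{k+1}-\wh V^{k+1}\|_F .
\]
Half-step $j$ leads from $X^j$ to $X^{j+1}$. Its quantities $d_i,t_i$ from Remark~\ref{rem-half}(b) are written $d_i^j,t_i^j$. In particular, $d_i^j=\sigma_i(X^j)^{1/2}$ and
\begin{equation}\label{radial}
\sum_{i=1}^r(t_i^j-d_i^j)^2\le\delta_j^2 .
\end{equation}

\begin{theorem}\label{thm-obj}
Under (A.1)--(A.3), $\Psi(X^j)$ decreases to a finite limit $\varpi^*$, and $\delta_j\to0$. There is $\beta>0$ such that, for all $j$, $\|X^j\|\le\beta^2$ and
\begin{gather}
\Psi(X^j)-\Psi(X^{j+1})\ge c_0\delta_j^2,\label{decrease}\\
\|X^{j+1}-X^j\|_F\le\beta\delta_j,\qquad \|\cS(X^{j+1})-\cS(X^j)\|_F\le8\sqrt r\,\delta_j .\label{moves}
\end{gather}
\end{theorem}

\begin{proof}
Proposition~\ref{prop-descent} gives \eqref{decrease}. Since $\Psi(X)\ge\inf f+\mu\|X\|_*$, the values converge, the iterates are bounded, and $\delta_j\to0$. The bounds \eqref{moves} follow from $X^+-X=EV^\top$ and Proposition~\ref{prop-root}.
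\end{proof}

\subsection{Subsequence convergence}

The next lemma replaces (H.2). It splits the columns into a group on which $\zeta$ is Lipschitz and a group whose contribution is of second order in the step length.

\begin{lemma}\label{lem-split}
There exist $\kappa\in\{0,\dots,r\}$, $\alpha\ge0$ with $\omega(\alpha)<\infty$, and $K>0$ such that, for all sufficiently large $j$:
\begin{itemize}
\item[(a)] $\min\{d_i^j,t_i^j\}\ge\alpha$ for $i\le\kappa$;
\item[(b)] $T_\kappa(X^j)\le4\delta_j^2$;
\item[(c)] $\sum_{i>\kappa}h(d_i^{j+1})\le4rK\delta_j^2$.
\end{itemize}
If $\liminf_{t\downarrow0}\theta(t)/t>0$, then in addition $\alpha>0$, and $d_i^j=t_i^j=0$ for $i>\kappa$ and all large $j$.
\end{lemma}

\begin{proof}
Let $K:=1+L_f\beta^2+\ol\gamma+\sup_j\|\nabla f(X^j)\|$. If $\omega(0)<\infty$, then (a)--(c) hold trivially with $\kappa=r$ and $\alpha=0$.

Assume $\omega(0)=\infty$, so that $h(t)/t^2\to\infty$ as $t\downarrow0$. In every half-step, $\|b_i\|\le Kd_i^j$. Hence $\cQ_i(U_i^+)\le\cQ_i(0)=0$ implies
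\begin{equation}\label{star}
h(t_i^j)\le Kd_i^jt_i^j .
\end{equation}
Since $h(t)\ge\mu t^2/2$, this gives $t_i^j\le2Kd_i^j/\mu$. Choose $\tau>0$ such that $h(t)\ge2Kt^2$ on $[0,2K\tau/\mu]$. Using \eqref{star} again, we see that $d_i^j\le\tau$ implies $t_i^j\le d_i^j/2$. Together with \eqref{tail}, this shows that for every $\kappa$,
\begin{equation}\label{halving}
T_\kappa(X^j)\le\tau^2\ \Longrightarrow\ t_i^j\le\tfrac12d_i^j\ \ (i>\kappa)\quad\text{and}\quad T_\kappa(X^{j+1})\le\sum_{i>\kappa}t_i^jd_i^j\le\tfrac12T_\kappa(X^j).
\end{equation}
Let $\kappa$ be the smallest index in $\{0,\dots,r\}$ such that $T_\kappa(X^j)\le\tau^2$ for some $j$. It exists because $T_r(X^j)=0$. By induction, the conclusions of \eqref{halving} hold for all large $j$, and $T_\kappa(X^j)\to0$. Set $\alpha:=\tau/2$.

(a) If $\kappa\ge1$, minimality gives $T_{\kappa-1}(X^j)>\tau^2$ for all $j$. Thus $(d_\kappa^j)^2>\tau^2-T_\kappa(X^j)$, and $\liminf_jd_\kappa^j\ge\tau$. Now use \eqref{radial} and $\delta_j\to0$.

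(b) By \eqref{radial} and \eqref{halving}, $\delta_j^2\ge\sum_{i>\kappa}(d_i^j/2)^2=T_\kappa(X^j)/4$.

(c) Let $l>\kappa$ and abbreviate $t=t_l^j$, $d=d_l^j$. If $t>0$, then $\sqrt{td}\ge t$, so Lemma~\ref{lem-h}(i) and \eqref{star} give
\[
g(td)=h(\sqrt{td})\le h(t)\,d/t\le Kd^2 .
\]
The bound $g(td)\le Kd^2$ also holds if $t=0$. Since $g$ is nondecreasing and subadditive, each $i>\kappa$ satisfies
\[
h(d_i^{j+1})\le g\big(T_\kappa(X^{j+1})\big)\le\sum_{l>\kappa}g(t_l^jd_l^j)\le KT_\kappa(X^j)\le4K\delta_j^2 .
\]

Finally, let $\liminf_{t\downarrow0}\theta(t)/t>0$. Then $h(t)\ge c_1t$ on $\R_+$ for some $c_1>0$, so $\omega(0)=\infty$ and $\alpha>0$. By \eqref{star}, $t_i^j>0$ forces $d_i^j\ge c_1/K$. For $i>\kappa$ we have $d_i^j\to0$, so $t_i^j=0$ for large $j$. Then $T_\kappa(X^{j+1})=0$ by \eqref{halving}.
\end{proof}

Fix $\kappa,\alpha,K$ as in this proof. With $(U,V)\in\cF(X^j)$ the pair from which half-step $j$ starts, define
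\[
Y^j:=\sum_{i\le\kappa}U_iV_i^\top,\qquad \xi_j:=\delta_{j-1}+\delta_j .
\]
By Lemma~\ref{lem-split}(a), $Y^j\in\cD_{\alpha,\beta}$ for large $j$. The next proposition replaces (H.3).

\begin{proposition}\label{prop-error}
There is $C>0$ such that, for all sufficiently large $j$,
\[
\|X^j-Y^j\|_F\le C\xi_j^2,\qquad|\Psi(X^j)-\Psi(Y^j)|\le C\xi_j^2,\qquad\|\cG(Y^j)\|_F\le C\xi_j .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem-split}(b) and \eqref{oddeven},
\begin{equation}\label{trunc}
\|X^j-Y^j\|_F\le T_\kappa(X^j)\le4\delta_j^2,\qquad\|\cS(X^j)-\cS(Y^j)\|_F^2=2T_\kappa(X^j)\le8\delta_j^2 .
\end{equation}
This proves the first bound. For the second, write
\[
\Psi(X^j)-\Psi(Y^j)=f(X^j)-f(Y^j)+2\sum_{i>\kappa}h(d_i^j),
\]
and use the Lipschitz continuity of $f$ on bounded sets and Lemma~\ref{lem-split}(c) at $j-1$.

For the third, let $j$ be even. Setting the columns $i>\kappa$ of $(U,V)$ to zero gives a pair in $\cF(Y^j)$. So by \eqref{G12},
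\[
\|\cG_1(Y^j)\|_F^2=\sum_{i\le\kappa}\|\nabla f(Y^j)V_i+\zeta(U_i)\|^2 .
\]
Equation \eqref{foc} is valid for $i\le\kappa$, because either $t_i^j\ge\alpha>0$ or $\omega(0)<\infty$. It gives
\[
\nabla f(Y^j)V_i+\zeta(U_i)=\big[\nabla f(Y^j)-\nabla f(X^j)\big]V_i-a_iE_i+\zeta(U_i)-\zeta(U_i^+).
\]
Here $a_i\le K$, and both $\|U_i\|$ and $\|U_i^+\|$ lie in $I_\alpha$. By Lemma~\ref{lem-h}(ii) and \eqref{trunc},
\begin{equation}\label{oneblock}
\|\cG_1(Y^j)\|_F\le4L_f\beta\delta_j^2+(K+\ell)\delta_j\qquad(j\text{ even}).
\end{equation}
By symmetry, $\cG_2(Y^j)$ obeys the same bound for odd $j$. Thus one block of $\cG$ is $O(\delta_j)$ at $Y^j$, and the other is $O(\delta_{j-1})$ at $Y^{j-1}$. To transfer the latter bound to $Y^j$, combine Lemma~\ref{lem-G}(ii) with \eqref{moves} and \eqref{trunc}:
\[
\|\cG(Y^j)-\cG(Y^{j-1})\|_F\le L_{\cG}\big(\sqrt8\,\delta_j+8\sqrt r\,\delta_{j-1}+\sqrt8\,\delta_{j-1}\big).\qedhere
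\]
\end{proof}

\begin{theorem}\label{thm-sub}
Under (A.1)--(A.3), let $X^*$ be a cluster point of $\{X^j\}$. Then every $(U,V)\in\cF(X^*)$ is a stationary point of \eqref{prob} with $\Phi(U,V)=\varpi^*$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop-error}, a subsequence of $\{Y^j\}$ converges to $X^*$ within $\cD_{\alpha,\beta}$, while $\Psi(Y^j)\to\varpi^*$ and $\cG(Y^j)\to0$. Lemma~\ref{lem-G}(ii) gives $\Psi(X^*)=\varpi^*$ and $\cG(X^*)=0$. Now apply Lemma~\ref{lem-G}(i).
\end{proof}

\subsection{Full convergence of iterates and column subspaces}

We now prove the main result. The summation and rate arguments follow \cite{AB09,ABRS10}, except that the KL inequality is applied at $Y^j$ instead of $X^j$. Applying it at an auxiliary point is an idea from the analysis of inexact descent methods; see \cite{BOPR23}. Write $\Lambda_j:=\sum_{l\ge j}\delta_l$.

\begin{theorem}\label{thm-main}
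Assume (A.1)--(A.3). Suppose that, for some cluster point $X^*$ of $\{X^j\}$, the function $\Phi$ has the KL property at each point of $\cF(X^*)$.
\begin{itemize}
\item[(i)] We have $\sum_j\delta_j<\infty$. The sequence $\{X^j\}$ has finite length, and $\{\ol X^k\}$ and $\{\wh X^k\}$ both converge to $X^*$, with
\begin{equation}\label{tails}
\|X^j-X^*\|_F\le\beta\Lambda_j,\qquad\|\cS(X^j)-\cS(X^*)\|_F\le8\sqrt r\,\Lambda_j .
\end{equation}
Every pair in $\cF(X^*)$ is a stationary point of \eqref{prob}.
\item[(ii)] Suppose that $\Phi$ has KL exponent $q\in[\frac12,1)$ at each point of $\cF(X^*)$. If $q=\frac12$, then $\Psi(X^j)-\varpi^*$ and $\Lambda_j$ tend to zero R-linearly. If $q>\frac12$, then
\[
\Psi(X^j)-\varpi^*=O\big(j^{-\frac1{2q-1}}\big),\qquad\Lambda_j=O\big(j^{-\frac{1-q}{2q-1}}\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $e_j:=\Psi(X^j)-\varpi^*$. If some $e_j$ is zero, then $\delta_l=0$ for all $l\ge j$ by \eqref{decrease}, and all claims follow from Theorems~\ref{thm-obj} and~\ref{thm-sub}. So assume that $e_j>0$ for all $j$.

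(i) By Theorem~\ref{thm-sub}, $\Phi$ equals $\varpi^*$ on the compact set $\cF(X^*)$. Hence \eqref{KL} holds with one pair $(\eta,\varphi)$ on a neighborhood of this set. Since $\cF$ is locally bounded with a closed graph, this neighborhood contains $\cF(Y)$ for all $Y\in\cM_r$ near $X^*$. By Lemma~\ref{lem-G}(i), there is $\varepsilon>0$ such that
\begin{equation}\label{KLY}
\varphi'(\Psi(Y)-\varpi^*)\,\|\cG(Y)\|_F\ge1
\end{equation}
for all $Y\in\cM_r$ with $\|Y-X^*\|_F\le2\varepsilon$ and $0<\Psi(Y)-\varpi^*<\eta$.

Choose $j_0\ge1$ such that, for $j\ge j_0$, Proposition~\ref{prop-error} applies, $C\xi_j^2\le\varepsilon$, and $e_j+C\xi_j^2<\eta$. Define the concave increasing function
\[
\psi(s):=2C\varphi(s/2)+2\sqrt{2Cs},\qquad\text{so that}\qquad\psi'(s)=C\varphi'(s/2)+\sqrt{2C/s}.
\]
We claim that
\begin{equation}\label{KLpsi}
\psi'(e_j)\,\xi_j\ge1\qquad\text{whenever } j\ge j_0\text{ and }\|X^j-X^*\|_F\le\varepsilon .
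\end{equation}
If $e_j\le2C\xi_j^2$, the second term of $\psi'$ gives the claim. Otherwise Proposition~\ref{prop-error} yields $e_j/2<\Psi(Y^j)-\varpi^*<\eta$ and $\|Y^j-X^*\|_F\le2\varepsilon$. Since $\varphi'$ is nonincreasing, \eqref{KLY} then gives $1\le C\varphi'(e_j/2)\xi_j$. This proves \eqref{KLpsi}.

Let $\Gamma_j:=\psi(e_j)-\psi(e_{j+1})$. For $j$ as in \eqref{KLpsi}, concavity of $\psi$ and \eqref{decrease} give $c_0\delta_j^2\le\xi_j\Gamma_j$. Hence $\delta_j\le\xi_j/4+\Gamma_j/c_0$, that is,
\[
3\delta_j\le\delta_{j-1}+4\Gamma_j/c_0 .
\]
Consequently, if $j_1\ge j_0$ and $\|X^j-X^*\|_F\le\varepsilon$ for $j_1\le j\le N$, then
\begin{equation}\label{sum}
\sum_{j=j_1}^N\delta_j\le R_{j_1}:=\tfrac12\delta_{j_1-1}+\tfrac2{c_0}\psi(e_{j_1}).
\end{equation}
Since $R_j\to0$ and $X^*$ is a cluster point, we can fix $j_1\ge j_0$ with $\|X^{j_1}-X^*\|_F+\beta R_{j_1}\le\varepsilon$. Then \eqref{moves} and \eqref{sum} give $\|X^{N+1}-X^*\|_F\le\varepsilon$. By induction, \eqref{sum} holds for every $N$, so $\sum_j\delta_j<\infty$. By \eqref{moves}, $\{X^j\}$ has finite length and converges, necessarily to $X^*$. Summing \eqref{moves} and using the continuity of $\cS$ gives \eqref{tails}. Stationarity is Theorem~\ref{thm-sub}.

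(ii) Take $\varphi(s)=cs^{1-q}$. Since $q\ge\frac12$, we have $\psi'(s)=O(s^{-q})$ and $\psi(s)=O(s^{1-q})$ as $s\downarrow0$. By (i), both \eqref{KLpsi} and $\Lambda_j\le R_j$ hold for all large $j$. With \eqref{decrease}, they give
\[
e_j^{2q}=O(\xi_j^2)=O(e_{j-1}-e_{j+1}),\qquad\Lambda_j=O\big(e_{j-1}^{1/2}+e_j^{1-q}\big)=O\big(e_{j-1}^{1-q}\big).
\]
Hence $u_k:=e_{2k}$ satisfies $u_{k+1}^{2q}\le C_1(u_k-u_{k+1})$ for some $C_1>0$ and all large $k$. If $q=\frac12$, this says $u_{k+1}\le\frac{C_1}{1+C_1}u_k$.

Let $q>\frac12$. If $u_{k+1}\ge u_k/2$, then
\[
u_{k+1}^{1-2q}-u_k^{1-2q}\ge(2q-1)u_k^{-2q}(u_k-u_{k+1})\ge(2q-1)4^{-q}/C_1 .
\]
Otherwise the left side is at least $(2^{2q-1}-1)u_0^{1-2q}$. So $u_k^{1-2q}$ grows at least linearly in $k$. For either range of $q$, the stated rates follow because $\{e_j\}$ is nonincreasing.
\end{proof}

We turn to the factors. Convergence of subspaces means convergence of their orthogonal projectors, which implies the Painlev\'e--Kuratowski convergence used in \cite{TQP24}.

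\begin{theorem}\label{thm-subspace}
In the setting of Theorem~\ref{thm-main}, let $\ol r=\rank(X^*)$ and $J=[\ol r]$.
\begin{itemize}
\item[(i)] For all $(U,V)\in\cF(X^j)$ and $(U^*,V^*)\in\cF(X^*)$,
\[
\min_{R\in\mathbb{O}^r}\big(\|UR-U^*\|_F^2+\|VR-V^*\|_F^2\big)^{1/2}\le8\sqrt r\,\Lambda_j .
\]
\item[(ii)] The subspaces $\col(\ol U^k_J)$, $\col(U^{k+1}_J)$, $\col(\wh U^{k+1}_J)$ converge to $\col(X^*)$, and the subspaces $\col(\ol V^k_J)$, $\col(V^{k+1}_J)$, $\col(\wh V^{k+1}_J)$ converge to $\row(X^*)$. The errors of the projectors are $O(\Lambda_{2k})$.
\item[(iii)] If $\liminf_{t\downarrow0}\theta(t)/t>0$, then for large $k$ the nonzero columns of these six matrices are exactly those indexed by $J$. Hence (ii) holds for their full column spaces.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We adapt the standard comparison of the Bures and Hellinger distances. Write $W=(PD;QD)$ and $W^*=(P^*D^*;Q^*D^*)$ for the stacked pairs, and put $A=P^\top P^*$, $B=Q^\top Q^*$. Then $W^\top W^*=D(A+B)D^*$. Pairing this matrix with the contraction $(A+B)/2$ gives
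\[
\|W^\top W^*\|_*\ge\frac12\sum_{i,l}d_id_l^*(A_{il}+B_{il})^2\ge2\sum_{i,l}d_id_l^*A_{il}B_{il}=\langle\cS(X^j),\cS(X^*)\rangle .
\]
Also $\|W\|_F=\|\cS(X^j)\|_F$ and $\|W^*\|_F=\|\cS(X^*)\|_F$. Therefore
\[
\min_{R\in\mathbb{O}^r}\|WR-W^*\|_F^2=\|W\|_F^2+\|W^*\|_F^2-2\|W^\top W^*\|_*\le\|\cS(X^j)-\cS(X^*)\|_F^2,
\]
and \eqref{tails} applies.

(ii) We may assume $\ol r\ge1$. Let $d=\sigma_{\ol r}(X^*)^{1/2}$. Let $\chi$ be the even function that equals $0$ on $[0,d/3]$, equals $1$ on $[2d/3,\infty)$, and is affine in between. For large $j$, we have $\chi(d_i^j)=1$ for $i\in J$ and $\chi(d_i^j)=0$ otherwise. So \eqref{oddeven} gives
\[
\chi(\cS(X^j))=\BlkDiag(P_JP_J^\top,Q_JQ_J^\top).
\]
Likewise, the blocks of $\chi(\cS(X^*))$ are the projectors onto $\col(X^*)$ and $\row(X^*)$. By \eqref{lipcalc} and \eqref{tails}, the two matrices differ by at most $24\sqrt r\,\Lambda_j/d$. This proves the claim for the four corrected factors.

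The matrices $U_J^{k+1}$ and $V_J^{k+1}$ differ from $\ol U_J^k$ and $\wh V_J^{k+1}$ by at most $\delta_{2k}$ and $\delta_{2k+1}$. For large $k$, all of them lie in compact sets of matrices of full column rank. The map $Z\mapsto Z(Z^\top Z)^{-1}Z^\top$ is Lipschitz on such sets, which proves the remaining claims.

(iii) By Lemma~\ref{lem-split}, for large $j$ the columns with $i\le\kappa$ have norm at least $\alpha>0$, and the others vanish. Letting $j\to\infty$ shows that $\kappa=\ol r$.
\end{proof}

\begin{corollary}\label{cor}
Let $f$ and $\theta$ be definable in the same o-minimal structure, and assume (A.1)--(A.3). Then the conclusions of Theorem~\ref{thm-main}(i) and Theorem~\ref{thm-subspace} hold for every sequence generated by Algorithm~1.
\end{corollary}

\begin{proof}
A cluster point exists by Theorem~\ref{thm-obj}. The function $\Phi$ is lsc and definable, so it has the KL property (Section~\ref{sec-KL}).
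\end{proof}

\begin{remark}
All penalties in Table~\ref{tab} are definable in the real exponential field, which is o-minimal \cite{Wilkie96}. So are the least squares loss and the logistic and Laplacian one-bit losses used in the experiments of \cite{TQP24}. For these losses and the first four rows of the table, Algorithm~1 therefore converges from every starting point, for all $\lambda,\mu>0$ and all bounded nonnegative proximal parameters.
\end{remark}

\section{Sharpness of the conditions}

We first show that the constant in (A.3) cannot be lowered for SCAD or MCP.

\begin{proposition}\label{prop-cycle}
Let $\theta$ be MCP or SCAD, with $a$ and $\rho$ as in Table~\ref{tab}. Let $\gamma_{1,k}=\gamma_{2,k}=\gamma\ge0$ with $\mu+\gamma<\lambda\rho$, and let $n=m=r=1$. There are a loss $f(x)=\frac{L_f}2(x-z)^2$ with $L_f>0$ and a starting point such that $\{X^j\}$ alternates between two distinct values. The balanced pairs of these two values are not stationary.
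\end{proposition}

\begin{proof}
Put $\nu:=2\lambda\rho$ and $c:=\nu-\mu-\gamma$, so that $c>\nu/2$. For $d>0$ we have $\cF(d^2)=\{\pm(d,d)\}$, and both pairs lead to the same next product. The half-step from $(d,d)$ returns $X^+=td$, where $t$ minimizes
\[
\pi_d(t):=\tfrac{L_f}2(td-z)^2+h(|t|)+\tfrac\gamma2(t-d)^2 .
\]
Since $\theta(|t|)+\rho t^2$ is convex on $\R$, the function $\pi_d$ is strongly convex when $L_fd^2>c$. On a left neighborhood of $a$ we have $\theta'(t)=2\rho(a-t)$, and there
\[
\pi_d'(t)=(L_fd^2-c)t+\nu a-(L_fz+\gamma)d .
\]

Take $s<1$ close to $1$, and put $x=as^3$, $y=as^2$. Then $y^2/x=as$ and $x^2/y=as^4$ lie in this neighborhood. The equations $\pi_x'(y^2/x)=0$ and $\pi_y'(x^2/y)=0$ are equivalent to
\[
L_fz+\gamma=L_fy^2-\frac{cy^2}{x^2}+\frac{\nu a}{x}=L_fx^2-\frac{cx^2}{y^2}+\frac{\nu a}{y}.
\]
The second equality holds for
\[
L_f:=\frac{c(x^2+y^2)}{x^2y^2}-\frac{\nu a}{xy(x+y)}.
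\]
As $s\uparrow1$, both $L_fx^2$ and $L_fy^2$ tend to $2c-\nu/2>c$. So for $s$ close to $1$, we have $L_f>0$, the first equality defines $z$, and $\pi_x,\pi_y$ are strongly convex. Their minimizers are $y^2/x$ and $x^2/y$. Thus a half-step maps $x^2$ to $y^2$ and $y^2$ to $x^2$.

Finally, for $d\in\{x,y\}$, the function $\Phi$ is differentiable at $(d,d)$ with partial derivatives $\pi_d'(d)$. This number is nonzero because $d$ is not the minimizer of $\pi_d$.
\end{proof}

In this example $\Phi$ is semialgebraic, so only (A.3) is violated. Next we show that the condition in Theorem~\ref{thm-subspace}(iii) is necessary.

\begin{proposition}\label{prop-norank}
Let $\liminf_{t\downarrow0}\theta(t)/t=0$, and let $X^0=P^0(D^0)^2(Q^0)^\top$ have rank $r$. Put $M=\frac\mu2P^0(Q^0)^\top$, $f(X)=\frac12\|X-M\|_F^2$ and $L_f=1$. Then $X^j\to0$, while $\col(\ol U^k)=\col(P^0)$ for every $k$.
\end{proposition}

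\begin{proof}
For a matrix $PD^2Q^\top$ of rank $r$, the polar factor $PQ^\top$ does not depend on the SVD. We show by induction that $X^j$ has rank $r$ and polar factor $P^0(Q^0)^\top$.

If this holds for $X^j$, then $\nabla f(X^j)V_i=(d_i^2-\mu/2)U_i$, so $b_i=(\gamma+\mu/2)U_i\ne0$. Since $\liminf_{t\downarrow0}h(t)/t=0$, the function $\cQ_i$ takes negative values along $b_i$. Hence $t_i>0$. By \eqref{foc} and Lemma~\ref{lem-h}(i),
\[
U_i^+=t_iP_i,\qquad 0<t_i\le\frac{\ol\gamma+\mu/2}{\ol\gamma+\mu}\,d_i .
\]
So $X^{j+1}=P\Diag(t_1d_1,\dots,t_rd_r)Q^\top$ has rank $r$ and the same polar factor. Moreover, $\|X^j\|$ decreases geometrically.
\end{proof}

Hence, for a definable $\theta$ and under (A.1)--(A.3), the full column spaces converge to $\col(X^*)$ and $\row(X^*)$ for all definable losses and all starting points if and only if $\liminf_{t\downarrow0}\theta(t)/t>0$.

\section{Conclusion}

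For penalties that are minimized by balanced SVD pairs, the KL property alone makes the majorized PAM with subspace correction converge, at a rate governed by the KL exponent. No gap between singular values, jump in the proximal mapping, or proximal term is needed. For SCAD and MCP, convergence holds when $\mu+\underline\gamma>\lambda\rho$ and can fail when $\mu+\underline\gamma<\lambda\rho$. We have not treated the case of equality, or penalties with a concave kink such as the capped $\ell_1$ function, which violate (A.2) for every $\rho$.

\end{document}
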